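# Sparse yet unlearnable: an exponential gap between orthonormal and overcomplete dictionary learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse coding is often used to identify the atoms that generated a collection of signals. Gribonval, Jenatton and Bach obtained local guarantees without assuming independent coefficients, and proposed to extend them from incoherence to the restricted isometry property and beyond exact support recovery. We show that no method can identify the dictionary in that generality. In their coefficient model, we construct two overcomplete restricted-isometry dictionaries in dimension $m$ whose noisy signals cannot be distinguished from $\exp(m^c)$ samples, although each has atoms nearly orthogonal to all atoms of the other. The noise is Gaussian, the signal-to-noise ratio grows polynomially, and every nonzero coefficient exceeds the noise level by a factor of order $\sqrt{\log m}$. Under the same assumptions on coefficients and noise, we prove that polynomially many samples identify any orthonormal dictionary, up to linear sparsity and despite outliers. Adding $m^\beta$ atoms to an orthonormal basis, for arbitrarily small $\beta>0$, is enough to pass from one regime to the other.

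## I. Introduction

Sparse dictionary learning seeks a set of atoms in which every training signal has a short expansion [1]. In source separation and in the analysis of scientific data, the atoms themselves are the object of interest. One then needs to know whether a training set of reasonable size determines them.

*a) Dictionary identifiability.* Most positive answers use both sparsity and some independence or sign symmetry of the coefficients. Gribonval, Jenatton and Bach [2] separated these ingredients. Their coefficients have a uniformly random support and are bounded away from zero, but are otherwise only required to be uncorrelated. They proved that the sparse coding cost has a local minimum near the true dictionary after polynomially many samples.

Their proof needs small cumulative coherence, and noise weak enough for every support to be recovered exactly. The discussion in [2] proposes to lift both restrictions. We ask whether the dictionary can still be identified once they are lifted.

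*b) Contributions and related work.* Local identifiability was first established without noise [3], [4]. Arora, Ge and Moitra [5] learned incoherent overcomplete dictionaries and left the restricted-isometry case open. Nearly linear sparsity was later reached with independent values [6], [7], or with higher-order mixed moments that vanish as they do for random signs [8]. The analysis of [9] relaxes the randomness of the supports but keeps random values. The deterministic theory of [10] uses combinatorially many signals and noise of small Euclidean norm.

On the negative side, the minimax bounds of [11], [12] are polynomial in the dimensions, and the limits found in [13] come from nearly colliding atoms. We know of no published super-polynomial lower bound on the number of samples for well-conditioned dictionaries with uniform supports and coefficients bounded away from zero. Table I places our results.

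| Reference | Overcomplete | Sparsity | Nonzero values | Noise | Samples |
|---|---|---|---|---|---|
| [2] | yes | $\mu_k\le 1/4$ | uncorrelated | bounded | polynomial (local minimum) |
| [7] | yes | $m/\mathrm{polylog}\,m$ | i.i.d., symmetric | none | polynomial |
| [11] | yes | general | known law | Gaussian | polynomial lower bound |
| **Theorem 1** | yes | $m^{1-c}$ to linear | uncorrelated | Gaussian | at least $\exp(m^c)$ |
| **Theorem 2** | no | up to linear | uncorrelated | Gaussian | polynomial (global) |

*Table I. The last two rows refer to the same noise level, $\sigma\asymp\underline\alpha/\sqrt{\log m}$.*

Lower bounds by moment matching go back to [14], [15]. They were applied to sparsity estimation in [16] and combined with Chebyshev extrapolation across a gap in [17]. We also use Lindeberg's replacement method. The new step is to nest two moment-matching constructions, which overcompleteness makes possible.

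*c) Main contributions.*

1. We prove a lower bound of $\exp(m^c)$ samples for overcomplete dictionaries. It holds for all estimators, even those that know the coefficient law and are given the two candidate dictionaries.
2. The error is not a loss of precision: of order $m^{1-\beta}$ atoms can be missed altogether. A fraction $\exp(-m^c)$ of outliers makes this permanent.
3. We prove global identifiability of orthonormal dictionaries in the same model. At high sparsity, the exponent of our sample bound is optimal up to a constant.

## II. Problem statement

*a) Notations.* We write $\alpha_J$ and $D_J$ for the entries and columns indexed by $J$. The total variation distance is $\mathrm{TV}$, and $\|\nu\|$ is the total mass of $|\nu|$. The letters $c,C$ denote positive absolute constants. The *correlation* of two unit vectors is the modulus of their inner product.

### A. The signal model

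A dictionary is an $m\times p$ matrix with unit columns. We observe $n$ independent copies of
$$x=D^o\alpha+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),$$
with $\varepsilon$ independent of $\alpha$. Let $J$ be the support of $\alpha$, $s=\operatorname{sign}(\alpha)$ and $\theta=k/p$. The coefficient assumptions are those of [2].

**Assumption 1 (Basic model).** The set $J$ is uniform among subsets of size $k$. There are numbers $v$ and $\kappa$ such that, for every $J$,
$$\mathbb E[\alpha_J\alpha_J^\top|J]=vI,\qquad \mathbb E[s_Js_J^\top|J]=I,\qquad \mathbb E[\alpha_Js_J^\top|J]=\kappa\sqrt v\,I.\tag{1}$$

**Assumption 2 (Bounded model).** Almost surely, $\min_{j\in J}|\alpha_j|\ge\underline\alpha>0$ and $\|\alpha\|_2\le M_\alpha$.

### B. The dictionary

The restricted isometry constant $\delta_k(D)$ is the largest operator norm of $D_J^\top D_J-I$ over $|J|\le k$. The cumulative coherence $\mu_k(D)$ is the largest value of $\|D_J^\top d^j\|_1$ over $|J|\le k$ and columns $d^j$ with $j\notin J$.

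### C. Main objectives

An estimator returns $p$ unit vectors. It *misses* an atom if none of them has correlation at least $3/4$ with that atom. We ask how many signals are needed to miss no atom, with no limit on computation.

## III. Main results

### A. Overcomplete dictionaries

**Theorem 1 (Spurious atoms).** *There are absolute constants $c,C$ such that the following holds for every $\beta\in(0,1/2]$ and all large enough $m$. Assume:*

- ***Size and sparsity:*** $m+m^\beta\le p\le2m$ *and* $m^{1-c\beta}\le k\le p/4$.
- ***Dictionary:*** $D^o=[E,H]$*, where $E$ consists of the first $p-m$ columns of the identity, and $H$ is an $m\times m$ orthogonal matrix with entries at most $m^{-2/5}$ in modulus.*
- ***Noise level:*** $\sigma\ge C\beta^{-3/2}\,\underline\alpha/\sqrt{\log m}$.

*Put $q=\lfloor(p-m)/m^\beta\rfloor$. There are an orthogonal matrix $R$, not depending on $H$, and a coefficient law $P$ such that, with $D'=[ER,H]$:*

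1. *$P$ satisfies Assumptions 1 and 2 with $\kappa=1/10$, $\|\alpha\|_\infty\le26\sqrt v\le m^\beta\underline\alpha$ and $kv/m\ge m^{c\beta}\underline\alpha^2$.*
2. *Each of $D^o,D'$ has $q$ atoms whose correlation with every atom of the other is $o(1)$. The remaining atoms agree up to $o(1)$.*
3. *For $\alpha\sim P$,*
$$\mathrm{TV}(D^o\alpha+\varepsilon,\;D'\alpha+\varepsilon)\le\exp(-m^{c\beta}).$$

**Corollary 1.** *If $n\le\exp(m^{c\beta}/2)$, then under one of the two dictionaries any given estimator misses at least $q/2$ atoms with probability at least $1/2-o(1)$. The same holds for every $n$ if each signal is replaced, with probability $\eta=\exp(-m^{c\beta})$, by an outlier from a suitable law.*

*Proof.* By item 2, the atoms of the two dictionaries form $p+q$ classes, and atoms in different classes have correlation $o(1)$. A unit vector has correlation at least $3/4$ with members of at most one class. The numbers of atoms missed in $D^o$ and in $D'$ therefore add up to at least $q$. The laws of the two training sets are within $o(1)$ in total variation, which proves the first claim.

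For the second, let $F,F'$ be the two signal laws. Both $(1-\eta)F$ and $(1-\eta)F'$ are dominated by $(1-\eta)\max(F,F')$, whose mass is at most one. They can thus be completed to the same probability law. ∎

**Example 1 (Restricted isometries).** Draw $H$ uniformly from the orthogonal group. Concentration on the sphere and a union bound over nets show that, with high probability, its entries are $O(\sqrt{\log m/m})$ and
$$\max\{\delta_{2k}(D^o),\delta_{2k}(D')\}\le C\sqrt{k\log(em/k)/m}.$$
These constants are polynomially small when $k\asymp m^{1-c\beta}$. For $p=2m$ we obtain incoherent pairs of orthonormal bases, the first example of [2], with about $m^{1-\beta}$ spurious atoms.

**Remark 1.** In a known orthonormal basis, thresholding recovers the support when $\sigma\le c\underline\alpha/\sqrt{\log m}$. Theorem 1 applies within a constant factor of this level. By item 1, the signal-to-noise ratio $kv/(m\sigma^2)$ then grows polynomially.

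**Remark 2.** Theorem 1 does not contradict [2], and it does not exclude a local minimum of the sparse coding cost near $D^o$. It shows that no rule can reliably select that minimum from the data.

### B. Orthonormal dictionaries

**Theorem 2 (Robust global identifiability).** *Let $m=p$, $\kappa_0\in(0,1]$, $1\le k\le c\kappa_0^4p$ and $r\in(0,1/2]$. Put*
$$n_0=(p/r)^{C\left(1+(\sigma/\underline\alpha)^2\log(p/r)\right)}.$$
*There is an estimator with the following property. Let $D^o$ be orthogonal, and let the coefficients satisfy Assumptions 1 and 2 with $\kappa\ge\kappa_0$ and $M_\alpha\le p\underline\alpha$. Suppose that $n\ge n_0$ and that at most $n/n_0$ signals are replaced by arbitrary outliers. With probability at least $1-1/p$, all atoms are recovered within distance $r$, up to signs and permutation.*

At $\sigma\asymp\underline\alpha/\sqrt{\log p}$ and $r=1/p$, the bound $n_0$ is polynomial. For small $\theta$, the law $P$ of Theorem 1 meets the hypotheses of Theorem 2. The gap between the two theorems is therefore due to the dictionary alone.

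**Proposition 1 (Optimality of the exponent).** *For large $m=p$, $p^{1-c}\le k\le p/4$ and $1/\log p\le\sigma/\underline\alpha\le1$, items 1 and 2 of Theorem 1 (with $\beta=1/2$ and $q=\lfloor\sqrt p\rfloor$) hold for two orthogonal dictionaries whose signal laws are within $p^C\exp(-c(\sigma/\underline\alpha)^2\log^2p)$ in total variation.*

## IV. Main steps of the analysis

### A. Outline and parameters

Write $\alpha=(a,b)$, so that $D^o\alpha=Ea+Hb$. The *first layer* $a$ makes a flat combination $w$ of many atoms behave like a single atom $e_0$. Polynomials of degree below $2l$ in one coefficient cannot detect this imitation, where $l$ is a small power of $m$. A coefficient observed in weak Gaussian noise reveals much more than such polynomials do.

The *second layer* $b$ supplies the missing protection. It produces a small perturbation $g$ that masks the relevant coefficients of $a$. The law of the observation then depends on each masked coefficient through a bounded analytic function on a large disc. Matching $2l$ moments leaves an error that is exponentially small in $l$.

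We normalize $\underline\alpha=1$ and set
$$N=\lfloor m^\beta\rfloor-1,\quad A=N^{1/C_2},\quad l=\Big\lfloor\frac{A\log A}5\Big\rfloor,\quad t_*=A^{-C_1},\quad d=\frac{t_*}{A^2},\quad\sigma_0=\frac{21\log m}{(\log A)^{3/2}}.$$
The symbol $\mathrm{poly}$ denotes a quantity at most $A^C$, with $C$ independent of $C_1,C_2$. We take $C_1$ to be a large absolute constant, and then $C_2$ large in terms of $C_1$. The constants of Theorem 1 are chosen so that $\theta\ge1/A$ and $\sigma^2\ge2\sigma_0^2$. A quantity is *negligible* if it is at most $m^Ce^{-A}$.

We take $v=1600A^2$, so that $\kappa\sqrt v=4A$. Let $\pi$ be the symmetric law with modulus in $\{A,10A,1000A\}$, mean modulus $4A$ and second moment $v$. Its weights are positive absolute constants. We will also use an elementary fact:

**(M)** Every pair $(x,y)$ with $x^2\le y\le1001x-1000$ consists of the first two moments of some law on $[1,1000]$.

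### B. Hiding a zero from polynomials

**Lemma 1.** *There is a symmetric set $\mathcal X\subset\{2\le|x|\le A\}$ of $2l+2$ points, containing $2$ and within distance $2$ of every point of $[-A-1,A+1]$. It carries measures $\nu_t$, $t\in\mathbb C$, and $\omega$ such that:*

1. *The weights of $\nu_t$ are real polynomials in $t$, and $\nu_{-t}$ is the mirror image of $\nu_t$. The measure $\omega$ is real and odd.*
2. *$\int f\,d\nu_t=f(t)$ and $\int f\,d\omega=0$ for every polynomial $f$ of degree below $2l$.*
3. *$\int\operatorname{sign}x\,d\nu_t=\int|x|\,d\nu_t=0$ and $\int\operatorname{sign}x\,d\omega=1$.*
4. *For $|t|\le1/A$, we have $\|\omega\|,\|\nu_t\|\le\mathrm{poly}$ and $\|\nu_t-\nu_0\|\le\mathrm{poly}\cdot|t|$.*

The proof is in Appendix A. Let $\rho$ be the uniform law on $\mathcal X$.

### C. The first layer

*a) One site.* A *site* is a random pair $(Z,G)$. It contributes a coefficient $Z+t$ and a perturbation $G$. Put $U=Z+G$, $V=\{-d,0,d\}$ and $v_0=2d^2/3$.

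The *reference law* $\bar Q_\vartheta$ is defined from a uniform element $U'$ of $V$:

- With probability $1-\vartheta$, set $(Z,G)=(0,U')$.
- Otherwise draw $Z\sim\rho$ and set $G=B(U'-Z)$. Here $B\in\{0,\pm1\}$ is independent and symmetric, with $\mathbb P(B\ne0)=v_0/(v_0+\int x^2d\rho)$.

Under this law, $G$ is symmetric given $Z$, and $\mathbb EG^2=v_0$.

For real $|t|\le d^4$, let $\lambda_t$ be the law on $V$ with mean $-t$ and variance $v_0$. Then $\lambda_0$ is uniform and $\|\lambda_t-\lambda_0\|\le C|t|/d$. In the coordinates $(Z,U)$, define
$$Q=\bar Q_\vartheta+(1-\vartheta+\epsilon)(\delta_{-t}-\nu_{-t})\otimes\lambda_t-(1-\vartheta)(\delta_0-\nu_0)\otimes\lambda_0+\gamma t\,\omega\otimes\lambda_0.\tag{2}$$

**Lemma 2.** *Let $\vartheta\in[A^{-2},1]$, $\epsilon\in\{0,d^3\}$, $|t|\le d^4$ and $|\gamma|\le1$. Then $Q$ is a probability law with $|G|\le A+1$. The site is active ($Z\in\mathcal X$) with probability $\vartheta-\epsilon$, and inactive ($Z=-t$) otherwise. Moreover:*

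1. *$Q$ and $\bar Q_\vartheta$ give $U$ the same law. Given $U$, they give $Z$ the same moments of order below $2l$.*
2. *With $S=\operatorname{sign}(Z+t)$, we have $\mathbb ES=\gamma t$. Conditionally on the site being active, and also on its being inactive,*
$$\mathbb EG=\mathbb EGZ=\mathbb EGS=0,\qquad\mathbb EG^2=v_0.$$

*Proof.* The term in $\delta_0$ cancels the mass of $\bar Q_\vartheta$ at $Z=0$. Each point of $\mathcal X\times V$ has reference mass at least $d^2/\mathrm{poly}$, and (2) changes it by at most $\mathrm{poly}\cdot d^3$. Hence $Q\ge0$. Item 1, the activity probability and $\mathbb ES=\gamma t$ follow from Lemma 1.

On an inactive site, $G=U+t$ with $U\sim\lambda_t$, so the four identities hold. The functions $G$, $GZ$ and $G^2$ are polynomials in $(Z,U)$, so their total expectations are the reference values $0,0,v_0$. Subtraction gives their values on an active site. On such a site $GS=U\operatorname{sign}Z-|Z|$, which every term of (2) integrates to zero. ∎

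*b) One block.* A block has coordinates $0,\dots,N$ and a prescribed sparsity $K\in[\theta N/2,3\theta N/2]$. Let $w=N^{-1/2}(0,1,\dots,1)$, and let $\Pi$ be the orthogonal projector onto $\{e_0,w\}^\perp$. Put
$$K_2=\lfloor K/20\rfloor,\qquad K_3=2\lfloor0.45K\rfloor,\qquad N_1=N-K_2-K_3.$$

1. Let $\chi_0,\chi_1$ indicate whether two given points belong to a uniform $K$-subset of a set of size $N+1$. Let $\xi_j$ be $\chi_j$ times an independent draw from $\pi$. Put $t=\xi_1/\sqrt N$, so that $|t|\le d^4$.
2. Draw $\gamma\in\{\pm1/(100A)\}$ from a law depending only on $\chi_0$. Independently draw a symmetric vector $W\in\mathbb R^{K_3}$ with zero sum, from a law depending only on $\max(\chi_0,\chi_1)$.
3. Draw $N_1$ sites from (2), with $\vartheta=(K-K_2-K_3+K^{3/4})/N_1$ and $\epsilon=0$.
4. Draw $K_2$ further sites in turn, with $\vartheta=1$. Use $\epsilon=d^3$ while fewer than $N-K+\chi_0$ sites are inactive, and $\epsilon=0$ otherwise. The block *succeeds* if exactly $N-K+\chi_0$ sites end up inactive.
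5. Complete the $G_i$ to a vector $G\in\mathbb R^N$ with independent uniform elements of $V$, and draw two more such elements $G_0,G_0'$. Set
$$a=\xi_0e_0+\xi_1w+\Big(0,\;Z,\;W-\frac{\sum_iZ_i}{K_3}\mathbf 1\Big),\qquad g=\Pi(0,G)+G_0e_0+G_0'w.\tag{3}$$
6. Apply the same uniform permutation of the coordinates $1,\dots,N$ to $a$ and $g$.

**Proposition 2.** *Given steps 1 and 2, the block fails with negligible probability. Suppose that the sites are drawn conditionally on success. The laws of $\gamma$ and $W$ can be chosen so that:*

1. *$(a,g)$ is symmetric, and $a$ satisfies Assumption 1 with sparsity $K$, $v=1600A^2$ and $\kappa=1/10$. Its nonzero entries have modulus in $[1,1002A]$.*
2. *Given the support of $a$, we have $\mathbb E\,ga^\top=\mathbb E\,g\operatorname{sign}(a)^\top=0$ and $\mathbb E\,gg^\top=v_0I$.*

The proof is in Appendix B.

### D. The second layer

Let $g\in\mathbb R^m$ and a sparsity $K'\in[\theta m/2,3\theta m/2]$ be given. Put $y=H^\top g$, and *truncate* $y$ to the zero vector if $\|y\|_\infty>t_*$. Draw a uniform set $\mathcal S$ of $\lceil m^{3/4}\rceil$ spare coordinates, and put
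$$\vartheta'=\frac{K'-|\mathcal S|/2}{m-|\mathcal S|}\in[\theta/3,1/2].$$
By (M), there is a symmetric law $\rho'\ge\rho/2$ on $\{2\le|x|\le1000A\}$ with mean modulus $4A$ and second moment $v-v_0/\vartheta'$. Define
$$\mu_t^0=(1-\vartheta')\delta_{-t},\qquad\mu_t^1=\vartheta'\rho'+(1-\vartheta')(\nu_0-\nu_{-t}).$$
For real $|t|\le t_*$, the measure $\mu_t^1$ is positive and has mass $\vartheta'$.

For $j\notin\mathcal S$, independently draw $b_j-y_j$ from $\mu^0_{y_j}+\mu^1_{y_j}$. The support obtained is Bernoulli and independent of $y$. By Lemma 1, given $y$ and $b_j\ne0$,
$$\mathbb Eb_j=\frac{y_j}{\vartheta'},\qquad\mathbb E\operatorname{sign}b_j=0,\qquad\mathbb E|b_j|=4A,\qquad\mathbb Eb_j^2=v+\frac{y_j^2-v_0}{\vartheta'}.\tag{4}$$
Finally, bring the sparsity to $K'$ by placing independent draws from $\pi$ on a uniform subset of $\mathcal S$. If this is impossible, set $b_{\mathcal S}=0$ and say that the layer fails. By Hoeffding's inequality, failure has negligible probability.

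The next lemma, proved in Appendix C, is where the noise level enters. Let $\varphi$ be the density of $\mathcal N(0,\sigma_0^2)$. For complex $t$, put $f_t^0=(1-\vartheta')\varphi(\cdot+t)$ and $f_t^1=\varphi*\mu_t^1$.

**Lemma 3.** *For complex $t,\zeta$ with $|t|\le t_*$ and $|\zeta|=1$,*
$$\|f_t^0+\zeta f_t^1\|_{L^1}^2\le1+\frac1m+\frac{(\operatorname{Im}t)^2}{A^2}.$$

### E. Proof of Theorem 1

*a) The dictionaries.* Choose $q$ disjoint blocks of $N+1$ columns of $E$. On each block, let $R=I-(e_0-w)(e_0-w)^\top$, and elsewhere let $R=I$. This reflection exchanges $e_0$ and $w$, and moves each other atom of the block by $\sqrt{2/N}$. The correlation of $w$ with an atom of $D^o$ is at most $\max(N^{-1/2},\sqrt N\,m^{-2/5})=o(1)$. The same bound holds for $e_0$ and the atoms of $D'$. This proves item 2.

*b) The coefficient law.* Draw the numbers of elements that a uniform $k$-subset has in each block, in the rest of $E$, and in $H$. With negligible probability, some count is outside the ranges required above. In that case, use a uniform support with these counts and independent values from $\pi$.

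Otherwise, generate the blocks independently, conditionally on success. On the rest of $E$, use a uniform support and independent values from $\pi$. Extend the block perturbations to $g\in\mathbb R^m$ with independent uniform elements of $V$. Then generate $b$, conditionally on success. The support of $\alpha=(a,b)$ is exactly uniform.

Truncation is rare. Without the conditioning on success, and given the permutations and steps 1–2, each entry of $H^\top g$ is a martingale. Its increments are at most $d$, because $\|\Pi e_i\|_1\le2$ and $10Am^{-2/5}\le d$. Its total conditional variance is $v_0\le d^2$. Freedman's inequality [18] bounds the probability that it exceeds $ud$ in modulus by $2\exp(-u^2/(2+2u/3))$. Hence
$$\mathbb P(\|H^\top g\|_\infty>t_*/2)\le2me^{-A^2/2}.\tag{5}$$

By Proposition 2, given $J$, the vector $H^\top g$ has second moment $v_0I$ and is uncorrelated with $a$ and $\operatorname{sign}(a)$. Given $y$, $\mathcal S$ and the support, the entries of $b$ are independent of each other and of $a$. Substituting $H^\top g$ for $y$ in (4) would therefore give (1) exactly. All variables are bounded by $m^C$, so by (5) the errors caused by truncation are negligible on average over $J$. The following lemma, proved in Appendix D, removes them.

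**Lemma 4.** *Consider a law with uniform support and nonzero entries of modulus in $[1,1002A]$. Let $\Delta(J)$ be the sum of the moduli of its errors in (1). A law with the same two properties satisfies (1) exactly and is within $C\,\mathbb E\Delta(J)$ of it in total variation.*

This defines $P$ and proves item 1.

*c) Replacing one site.* At negligible cost, we undo Lemma 4 and all conditioning on success, and we fix counts in the required ranges. Let $O$ be either $I$ or $R$, and consider $x=EOa+Hb+\varepsilon$.

List the sites of all blocks in the order in which they are drawn. In *hybrid $i$*, the first $i$ sites are drawn as prescribed. The others are drawn independently from their reference laws. Everything else is computed by the same formulas.

To compare hybrids $i$ and $i-1$, condition on $\mathcal S$, on $U_i$, and on all other first-layer variables except $z=Z_i$. These have the same joint law in both hybrids. By Lemma 2, the two conditional laws of $z$ live on $[-A,A]$ and share their moments of order below $2l$.

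Let $e_i$ be the coordinate vector of this site and $h=H^\top\Pi e_i$. Then $\|h\|_2\le1$, $\|h\|_\infty\le2m^{-2/5}$, and
$$H^\top g=y(z):=y^0+(U_i-z)h,$$
where $y^0$ omits site $i$. The proof of (5) applies to $y^0$ in every hybrid, so we may assume $\|y^0\|_\infty\le t_*/2$. Since $|U_i|\le2A+1$, we get $\|y(z)\|_\infty\le t_*$ for all complex $|z|\le2A$. In particular, no truncation occurs.

Split the noise into independent Gaussian parts $\sigma_0Hn_1+\sigma_0n_2+n_3$, with $n_1,n_2$ standard. Define
$$Y=(b-y+\sigma_0n_1)_{\mathcal S^c},\qquad L=\|b_{\mathcal S^c}\|_0,\qquad\Gamma=EOa+g-H_{\mathcal S}y_{\mathcal S}+\sigma_0n_2.$$
Then
$$x=\Gamma+H_{\mathcal S^c}Y+H_{\mathcal S}(b+\sigma_0n_1)_{\mathcal S}+n_3.$$
Thus $x$ is generated from $(\Gamma,Y,L)$ by a random map that does not depend on $z$. Given $z$, the vector $\Gamma$ is independent of $(Y,L)$. We extend both laws holomorphically to $|z|\le2A$.

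The vector $\Gamma$ is Gaussian, with a mean affine in $z$. In (3), the terms $ze_i$ of $a$ and $-ze_i$ of $g$ cancel, and $R$ fixes the part of $a$ that depends on $z$. The slope of the mean therefore has norm at most
$$K_3^{-1/2}+\|h_{\mathcal S}\|_2\le K_3^{-1/2}+3m^{-1/40}\le\sigma_0/A.$$
A Gaussian density whose mean has imaginary part $u$ has $L^1$ norm $\exp(\|u\|_2^2/2\sigma_0^2)$. Here this is at most $e^2$.

The density of $(Y,L)$ at $L=\ell$ is the average over the unit circle of
$$\zeta^{-\ell}\prod_{j\notin\mathcal S}\big(f^0_{y_j(z)}+\zeta f^1_{y_j(z)}\big)(Y_j).$$
We have $\sum_j(\operatorname{Im}y_j(z))^2\le4A^2$. By Lemma 3, the $L^1$ norm of this density, summed over $\ell$, is at most $(m+1)e^{5/2}$.

Consequently, for any event $\mathcal A$, the function $z\mapsto\mathbb P(x\in\mathcal A\mid z)$ extends holomorphically to $|z|\le2A$ with modulus at most $Cm$. By Cauchy's estimates, it is within $Cm4^{-l}$ on $[-A,A]$ of a polynomial of degree below $2l$. That polynomial has the same mean in both hybrids. Their total variation distance is therefore negligible.

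*d) Symmetry.* There are at most $m$ sites, so the law of $x$ is negligibly far from that of hybrid $0$. In hybrid $0$, all sites are independent of $(\xi_0,\xi_1)$, and $\gamma$ plays no role. Exchanging $\xi_0$ and $\xi_1$ preserves their joint law with $W$. By (3), it replaces $a$ with $Ra$ and leaves $g$ unchanged. Hence $(Ra,b)$ and $(a,b)$ have the same law, and hybrid $0$ is the same for $O=I$ and $O=R$. This proves item 3. ∎

*Proof of Proposition 1.* Use the first layer alone on $\mathbb R^p$, with $\beta=1/2$ and dictionaries $I$ and $R$. Proposition 2 gives (1) exactly. In the replacement step, $x$ is now Gaussian given $z$, and the slope of its mean has squared norm at most $2$. Thus $\mathbb P(x\in\mathcal A\mid z)$ extends with modulus at most $\exp((\operatorname{Im}z)^2/\sigma^2)$. Bound (7) of Appendix C, with $\tau=\sigma^2\log A/(10A)$, approximates it by a polynomial of degree below $2l$ within $C\tau^{-1}\exp(-\sigma^2\log^2A/50)$. Sum over the sites and conclude by symmetry. ∎

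### F. Proof of Theorem 2

Normalize $\underline\alpha=1$, so that $v\ge1$. Put $\bar p=p/r$, $T=4\log\bar p$ and $\epsilon=\bar p^{-3}$. The condition on $k$ makes $\theta$ small and $p$ large.

*a) The estimator.* Multiply the empirical characteristic function at frequency $u$ by $e^{\sigma^2\|u\|^2/2}$. Return any admissible pair $(D',P')$ whose noiseless signal has a characteristic function within $\bar p^{-16}$ of the result on $\|u\|_2\le T+1$.

By symmetrization and contraction [19, Lemma 6.3 and Theorem 4.12], the expected uniform error of the empirical characteristic function on this ball is at most $C(T+1)(p+\sigma\sqrt p)/\sqrt n$. Outliers add at most $2/n_0$. By Markov's inequality, the true pair qualifies with probability at least $1-1/p$. The two noiseless characteristic functions then differ by at most $\delta=2\bar p^{-16}$ on the ball. Write $\mathbb E,\mathbb E'$ for expectations under the two noiseless laws.

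*b) Test functions.* We use the Kaiser window [20],
$$\Lambda(t)=\frac{\sinh(T\sqrt{1-t^2})}{\sqrt{1-t^2}\,\sinh T}=\frac1{2\sinh T}\int_{-T}^TI_0\big(\sqrt{T^2-u^2}\big)e^{iut}\,du.$$
It is the characteristic function of a law on $[-T,T]$. It satisfies $-\epsilon\le\Lambda\le1$, and $|\Lambda(t)|\le T/\sinh T\le\epsilon$ for $|t|\ge1$.

Let $X,Y$ be linear forms of unit norm in the signal, possibly equal. Then
$$|\mathbb EF-\mathbb E'F|\le\theta\epsilon\qquad\text{for }F\in\{\Lambda(Y),\;XY,\;XY\Lambda(Y)\}.\tag{6}$$
Indeed, replacing the factor $XY$ by $\sin(hX)\sin(hY)/h^2$ changes $F$ by at most $h^2p^4/3$. The result is the Fourier transform of a measure of mass at most $h^{-2}$ on the ball of radius $T+2h$. With $h=\delta^{1/4}/p$, the total error is at most $2p^2\sqrt\delta\le\theta\epsilon$. In particular, $|v-v'|\le\epsilon$.

*c) A dichotomy for pairs of atoms.* Let $M=(D^o)^\top D'$. Let $X,Y$ be the inner products of the signal with atom $i$ of $D^o$ and atom $j$ of $D'$. Put
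$$u=|M_{ij}|,\qquad\theta'=\frac{k-1}{p-1},\qquad u_*=u^2+\theta'(1-u^2).$$
Conditional whiteness gives $\mathbb E[Y^2\mathbb 1_{X\ne0}]=\theta vu_*$ and $\mathbb E'[X^2\mathbb 1_{Y\ne0}]=\theta v'u_*$. Under $\mathbb E'$, the weight $1-\Lambda(Y)$ vanishes if $Y=0$ and is within $\epsilon$ of $1$ otherwise. By (6),
$$\mathbb E[X^2(1-\Lambda(Y))]\le\theta v(u_*+C\epsilon),\qquad\big|\mathbb E[XY(1-\Lambda(Y))]\big|\ge\theta v(u-C\epsilon).$$
Apply the Cauchy–Schwarz inequality to $X$ and $Y\mathbb 1_{X\ne0}$ with this weight. It gives $u\le u_*+C\epsilon$, that is,
$$(1-u)\big(u-\theta'(1+u)\big)\le C\epsilon.$$
Every entry of $M$ thus has modulus at least $1-C\epsilon$ or at most $2\theta+C\epsilon\le C\theta$.

The large entries form a partial matching, and matched atoms are within $C\sqrt\epsilon\le r$ up to sign. Permute the atoms so that the unmatched rows and columns have the same index set $\mathcal U$. Suppose that $\ell=|\mathcal U|\ge1$, and let $M_0$ be the corresponding square submatrix.

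*d) No atom is unmatched.* Work under $\mathbb E$ and put $Y=M^\top\alpha$. By (6), $\mathbb E[Y_j^2\Lambda(Y_j)]\le C\epsilon\theta v$ and $\mathbb E[1-\Lambda(Y_j)]\le2\theta$. Define $\tilde Y_j=Y_j(1-\Lambda(Y_j))$ for $j\in\mathcal U$. Using $\Lambda^2\le\Lambda+2\epsilon$ and Hölder's inequality,
$$\mathbb E(Y_j-\tilde Y_j)^2\le C\epsilon\theta v,\qquad\mathbb E|\tilde Y_j|^{4/3}\le(\theta v)^{2/3}\big(\mathbb E(1-\Lambda(Y_j))^4\big)^{1/3}\le C\theta v^{2/3}.$$
Each matched column of $M$ has squared norm at most $C\epsilon$ on $\mathcal U$. Hence $\mathbb E\|\alpha_{\mathcal U}-M_0\tilde Y\|_2^2\le Cp\epsilon\theta v$.

Next, define
$$\Xi(J)=\sup_{\|y\|_{4/3}\le1}\Big|\sum_{i\in J\cap\mathcal U}|(M_0y)_i|-\theta\|M_0y\|_1\Big|.$$
This is a convex function of the indicator vector of $J$. By Hoeffding's comparison theorem, in its vector form [21], $\mathbb E\Xi^4$ does not decrease when $J$ is replaced by $k$ independent uniform indices $I_1,\dots,I_k$. Symmetrization and contraction, with independent signs $\varsigma_i$, then give
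$$\mathbb E\Xi^4\le4^4\sum_{j\in\mathcal U}\mathbb E\Big(\sum_{i=1}^k\varsigma_iM_{I_ij}\mathbb 1_{I_i\in\mathcal U}\Big)^4\le4^4\ell\,(C\theta^3+3\theta^2).$$
Combining these bounds,
$$\begin{aligned}\ell\theta\kappa\sqrt v=\mathbb E\|\alpha_{\mathcal U}\|_1&\le\theta\,\mathbb E\|M_0\tilde Y\|_1+\mathbb E\big[\Xi\,\|\tilde Y\|_{4/3}\big]+\sqrt{\ell\theta}\sqrt{Cp\epsilon\theta v}\\&\le C\ell\theta\sqrt v\,\big(\theta^{1/2}+\theta^{1/4}+\sqrt{p\epsilon}\big).\end{aligned}$$
Since $\sqrt{p\epsilon}\le1/p\le\theta$, we get $\kappa\le C\theta^{1/4}$. This contradicts $\theta\le c\kappa_0^4$, so every atom is matched. ∎

## V. Conclusion and discussion

Uniform supports, decorrelation and a coefficient threshold make an orthonormal dictionary learnable from polynomially many signals at noise level $\sigma\asymp\underline\alpha/\sqrt{\log m}$. They do not suffice for a slightly overcomplete dictionary, even one with very good restricted isometry constants. A polynomial guarantee in that regime needs further assumptions, such as the independence or higher-order symmetry used in [7], [8].

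*a) What remains open.* We have not proved an upper bound for overcomplete dictionaries below the noise level of Theorem 1, nor treated sparsities between $\sqrt m$ and $m^{1-c\beta}$. The construction uses a dynamic range that is a small power of $m$. The model of [2] allows this, but the case of a bounded dynamic range is not settled here. The exponent $c$ is not optimized, and the estimator of Theorem 2 is not claimed to be computationally efficient.

## Appendix: Technical lemmata

### A. Proof of Lemma 1

For $0\le j\le l$, let
$$u_j=4\cos^2(j\pi/2l)+A^2\sin^2(j\pi/2l),\qquad x_j=\sqrt{u_j},$$
and let $\mathcal X=\{\pm x_j\}$. Consecutive $x_j$ differ by at most $\pi A/(2l)\le1$. The $u_j$ are the Chebyshev extrema of $[4,A^2]$. Let $\ell_j$ be their Lagrange basis.

The signs of $\ell_j(0)$ alternate. Interpolating the Chebyshev polynomial $T_l$ therefore gives
$$\sum_j|\ell_j(0)|=T_l\Big(\frac{A^2+4}{A^2-4}\Big)\le\Big(\frac{A+2}{A-2}\Big)^l\le A.$$
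For $|t|\le1/A$, we also have $|\ell_j(t^2)|\le(1+|t|^2)^l|\ell_j(0)|\le2|\ell_j(0)|$. Define
$$\tilde\nu_t=\frac12\sum_j\ell_j(t^2)\Big[\Big(1+\frac t{x_j}\Big)\delta_{x_j}+\Big(1-\frac t{x_j}\Big)\delta_{-x_j}\Big].$$
Splitting $f$ into even and odd parts shows that $\int f\,d\tilde\nu_t=f(t)$ when $\deg f\le2l+1$.

For $y>0$, the interpolant of $1/(u+y^2)$ at the $u_j$ is
$$\frac1{u+y^2}\Big(1-\prod_j\frac{u_j-u}{u_j+y^2}\Big).$$
Evaluating at $u=0$ yields
$$\sum_j\ell_j(0)\frac{u_j}{u_j+y^2}=\prod_j\frac{u_j}{u_j+y^2}=:\Psi(y)\ge e^{-(l+1)y^2}.$$
Now use $\sqrt u=\frac2\pi\int_0^\infty\frac u{u+y^2}\,dy$ and $\sum_j\ell_j(0)u_j=0$. They give
$$g_1:=\sum_j\ell_j(0)x_j=\frac2\pi\int_0^\infty\Psi(y)\,dy,\qquad g_3:=\sum_j\ell_j(0)x_j^3=-\frac2\pi\int_0^\infty y^2\Psi(y)\,dy.$$
Both have modulus at least $cl^{-3/2}$.

Put $\omega=x\tilde\nu_0/g_1$ and $\omega'=x^2\tilde\nu_0/g_3$. Both annihilate polynomials of degree below $2l$. The first is odd and integrates $\operatorname{sign}x$ to $1$. The second is even and integrates $|x|$ to $1$. Therefore
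$$\nu_t=\tilde\nu_t-\Big(\int\operatorname{sign}x\,d\tilde\nu_t\Big)\omega-\Big(\int|x|\,d\tilde\nu_t\Big)\omega'$$
satisfies items 1–3 and has norm at most $\mathrm{poly}$ for $|t|\le1/A$. The Schwarz lemma gives the bound on $\nu_t-\nu_0$. ∎

### B. Proof of Proposition 2

*a) Success.* The number of inactive sites in step 3 has mean $N-K-K^{3/4}$ and variance at most $K$. By Bernstein's inequality, it deviates by more than $K^{3/4}/2$ with probability at most $2e^{-c\sqrt K}$. Otherwise, step 4 must supply between $0$ and $2K^{3/4}$ inactive sites. Since $d^3K_2\ge4K^{3/4}$, it does so except with probability $e^{-cK^{3/4}}$. Conditioning on success thus changes each moment computed below by $o(1)$.

*b) Entries and perturbation.* We will have $A/2\le|W_i|\le1001A$. The last $K_3$ entries of $a$ are $W_i+\Delta$, where $\Delta=t-\sum_iZ_i/K_3$. On success, $|\sum_iZ_i|\le(K-K_3)A+N|t|$, so $|\Delta|\le A/8$. These entries therefore keep the signs of $W$. Hence $a$ has exactly $K$ nonzero entries, all of modulus in $[1,1002A]$. Steps 1 and 6 make its support uniform.

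Changing $t$ to $-t$ reflects the law (2), so $(a,g)$ is symmetric.

Condition on steps 1 and 2, on the permutation, and on which sites are active. The sites are then independent. The vector $a$ is affine in $Z$, and each of its signs is either fixed or equal to some $S_i$. Item 2 follows from Lemma 2 and $\Pi+e_0e_0^\top+ww^\top=I$.

*c) Reduction to five identities.* When nonzero, $a_0=\xi_0$ has law $\pi$ and is independent of the other entries. Given the support, the other nonzero entries are exchangeable, with a law that depends only on $\chi_0$. Put $K_\chi=K-\chi_0$. With sums over $i\ge1$ and expectations given $\chi_0$, (1) reduces to
$$\mathbb E\Big(\sum a_i\Big)^2=K_\chi v,\qquad\mathbb E\Big(\sum a_i\Big)\Big(\sum s_i\Big)=4AK_\chi,$$
$$\mathbb E\sum|a_i|=4AK_\chi,\qquad\mathbb E\sum a_i^2=K_\chi v,\qquad\mathbb E\Big(\sum s_i\Big)^2=K_\chi.$$
The first holds because $\sum a_i=\sqrt N\xi_1$ and $\mathbb P(\chi_1=1\mid\chi_0)=K_\chi/N$.

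*d) Choice of $\gamma$.* Write $\sum s_i=\Sigma_Z+\Sigma_W$, separating the $N'=N-K_3\ge N/2$ sites from the last $K_3$ entries. Terms linear in $\Sigma_W$ have mean zero, by the symmetry of $W$.

Before conditioning on success, $\Sigma_Z-N'\gamma t$ is a martingale of variance at most $(0.1+o(1))K$. For fixed $\gamma$, the left side of the second identity is therefore
$$(N'/N)\gamma vK_\chi+o(1)=\pm16A(N'/N)K_\chi+o(1).$$
These two values enclose $4AK_\chi$, so a mixture of them gives equality. For that mixture,
$$\mathbb E\Sigma_Z^2\le(0.1+o(1))K+\gamma^2vK\le0.27K.$$

*e) Choice of $W$.* The last $K_3$ entries contribute $\|W\|_1+\Delta\Sigma_W$ to $\sum|a_i|$ and $\|W\|_2^2+K_3\Delta^2$ to $\sum a_i^2$. The sites contribute at most $0.11KA$ and $0.11KA^2$, respectively. The last three identities therefore prescribe a value
$$\tau_{\chi_0}\in[3.8,4]\times[1599,1600]\times[0.7,1]$$
for the conditional mean of $\big(\|W\|_1/(KA),\ \|W\|_2^2/(KA^2),\ \Sigma_W^2/K\big)$.

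When $\max(\chi_0,\chi_1)=1$, use a law of $W$ with mean $\tau_1$. Otherwise use one with mean $\tau_0+\frac K{N-K}(\tau_0-\tau_1)$. This produces the prescribed conditional means. Since $K\le N/2$, both targets lie in $[3.6,4.2]\times[1598,1601]\times[0.4,1.3]$.

It remains to attain every point of this box. For $j\in\{0,\lceil\sqrt K\rceil\}$, let $w^j$ have $K_3/2+j$ entries equal to $(1+2j/K_3)^{-1}$ and $K_3/2-j$ entries equal to $-(1-2j/K_3)^{-1}$. It has zero sum, $\ell_1$ norm $K_3$, squared $\ell_2$ norm $(1+o(1))K_3$, and sign sum $2j$.

Take $W=\pm A\varrho\,w^j$, where the sign, $j$ and $\varrho\in[1,1000]$ are independent. The law of $j$ sets the third coordinate. The first two then require $\mathbb E\varrho\in[3.9,4.7]$ and $\mathbb E\varrho^2\in[1700,1800]$, which (M) allows. ∎

### C. Proof of Lemma 3

We use Bernstein's bound [22, Theorem 8.1], whose proof applies unchanged to functions with values in a Hilbert space. Suppose that $F$ is holomorphic and has norm at most $M$ inside the ellipse with foci $\pm A$ and semi-minor axis $A\sinh\tau$. Then
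$$F(z)=\sum_jF_j\,T_j(z/A),\qquad\|F_j\|\le2Me^{-j\tau}.\tag{7}$$

Put $f_t=f_t^0+f_t^1$, and use the Hilbert norm $\|f\|^2=\int|f|^2/f_0$, which dominates $\|f\|_{L^1}^2$. For every $x\in\mathcal X$, we have $f_0\ge\varphi(\cdot-x)/\mathrm{poly}$. Hence
$$\|\varphi(\cdot-z)\|^2\le\mathrm{poly}\cdot\exp\Big(\frac{(\operatorname{Im}z)^2+\operatorname{dist}(\operatorname{Re}z,\mathcal X)^2}{\sigma_0^2}\Big).$$

Take $\tau=20\log m/(A\log A)$. Inside the corresponding ellipse, $|\operatorname{Im}z|\le\sigma_0\sqrt{\log A}$ and $\operatorname{dist}(\operatorname{Re}z,\mathcal X)\le2\le\sigma_0\sqrt{\log A}$. So (7) applies to $F(z)=\varphi(\cdot-z)$ with $M=\mathrm{poly}$.

On $[-A,A]$ and on the disc $|z|\le1/A$, we have $|T_j(z/A)|\le e^{j\tau/2}$. On both sets, $F$ is thus within $\mathrm{poly}\cdot e^{-l\tau}\le\mathrm{poly}\cdot m^{-3}$ of one polynomial of degree below $2l$. By Lemma 1, $\|f_t-f_0\|\le\mathrm{poly}\cdot m^{-3}$ for $|t|\le1/A$. Since $\int f_t=1$,
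$$\|f_t\|^2=1+\|f_t-f_0\|^2\le1+1/m.$$

Next, put $I(t)=\int f_t^1\overline{f_t^0}/f_0$. The maps $t\mapsto f_t^0$ and $t\mapsto f_t^1$ are holomorphic with norm at most $\mathrm{poly}$ on $|t|\le1/A$. By Cauchy's estimates, the first two real derivatives of $I$ are at most $\mathrm{poly}$ on $|t|\le t_*$. Moreover,
$$I(0)\ge\tfrac12\int\min(f_0^0,f_0^1)\ge\frac1{\mathrm{poly}}\int\min\big(\varphi,\varphi(\cdot-2)\big)\ge\frac1{\mathrm{poly}}.$$
Therefore $\operatorname{Re}I(t)\ge1/\mathrm{poly}$ for $|t|\le t_*$.

The function $I$ is real on the real axis, and it is even by mirror symmetry. Its gradient thus vanishes at $0$, and $|\operatorname{Im}I(t)|\le\mathrm{poly}\cdot|t|\,|\operatorname{Im}t|$. Finally,
$$\|f_t^0+\zeta f_t^1\|^2-\|f_t\|^2=2\operatorname{Re}\big((\zeta-1)I\big)\le2(|I|-\operatorname{Re}I)\le\frac{(\operatorname{Im}I)^2}{\operatorname{Re}I}\le\mathrm{poly}\cdot t_*^2(\operatorname{Im}t)^2.$$
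For large $C_1$, the factor $\mathrm{poly}\cdot t_*^2$ is at most $A^{-2}$. ∎

### D. Proof of Lemma 4

Fix $J$. Let $F$ list, without repetition, the functions
$$\frac{|\alpha_i|-4A}A,\qquad\frac{\alpha_i^2-v}{A^2},\qquad\frac{\alpha_i\alpha_j}{A^2},\qquad\frac{\alpha_is_j}A,\qquad s_is_j\qquad(i\ne j\text{ in }J).$$
Condition (1) says that $\mathbb E[F|J]=0$.

Under $\pi^{\otimes J}$, these functions are centered and bounded by an absolute constant. Their covariance $\Sigma$ is block diagonal, with one block for each index and one for each pair of indices. The blocks are fixed matrices, and they are invertible because the modulus takes three values under $\pi$. Hence, whenever $\|e\|_1\le c$, the function $1-F^\top\Sigma^{-1}e$ is a probability density with respect to $\pi^{\otimes J}$. It gives $F$ the mean $-e$.

Let $e_J$ be the conditional mean of $F$ under the given law, so that $\|e_J\|_1\le\Delta(J)$. If $e_J\ne0$, take $e=c\,e_J/\|e_J\|_1$ and mix in the corresponding law with weight $\|e_J\|_1/(c+\|e_J\|_1)$. The mixture gives $F$ mean zero, and the weight is at most $\Delta(J)/c$. ∎
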